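\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\afor}{\texttt{for}}
\newcommand{\anca}{\texttt{nca}}
\newcommand{\afwr}{\texttt{fwr}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{\bf The Price of Repeating: Sharp Message Bounds\\
for Asynchronous Rumor Spreading in Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many transmissions asynchronous push gossip uses to deliver $m$
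rumors, each starting at one vertex, to all $n$ vertices of a strongly
connected digraph. Gripon, Skachek and Rabbat showed that when the degrees and
$m$ are bounded, classical forwarding and network coding need $\omega(n)$
transmissions, while forwarding without repeating (\afwr) needs $O(n)$. We prove
that, with high probability, classical forwarding needs at least
$(1-o(1))\,mn\ln(mn)$ transmissions on \emph{every} strongly connected digraph
and for \emph{every} $m$. The constant is optimal: with randomly placed rumors,
it is attained on complete graphs and approached on expanders of large constant
degree. For network coding with fixed $m$, we prove that no digraph beats the
double Dixie cup law $n\ln n+(m-1)n\ln\ln n$, down to its Gumbel term of order
$n$. It follows that \afwr{} saves an unbounded factor over classical forwarding
whenever the average out-degree is $o(\ln(mn))$. For a single rumor, this
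condition on the degree is best possible.
\end{abstract}

\section{Introduction}

We consider the problem of spreading $m$ rumors over a directed graph with $n$
vertices. In classical push-based forwarding (\afor), each vertex repeatedly
sends a random rumor that it knows to a random successor. In the network coding
approach (\anca), it sends a random linear combination instead. Gripon, Skachek
and Rabbat~\cite{GSR} compared these algorithms with \emph{forwarding without
repeating} (\afwr), in which no rumor crosses the same edge twice. Their main
result concerns the asynchronous setting, with bounded in-degree, bounded
out-degree and bounded $m$. There \afwr{} uses $O(n)$ transmissions, and the
other two algorithms use $\omega(n)$. In this paper we replace $\omega(n)$ by
explicit bounds and remove all three boundedness assumptions. The leading
constant is optimal for \afor{} with any $m$, and for \anca{} with bounded $m$
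and large fields.

The number of transmissions is the relevant cost when energy or bandwidth is
scarce. On the complete graph, it is governed by the coupon collector's
problem. A network designer might hope to do better with another topology.
Uninformed vertices are silent and cost nothing, and the edges could be
arranged to direct most of the traffic toward the vertices that are informed
last. We show that no such design improves the leading term for \afor.

We briefly review the closest work. For one rumor, the number of synchronous
rounds is known precisely on complete graphs~\cite{FG,DPR} and to first order
on almost-regular graphs with strong expansion~\cite{PPSS}. Els\"asser and
Sauerwald~\cite{ES} give lower bounds on the number of rounds for regular and
for general graphs. Limit laws for the asynchronous delay on several particular
graphs appear in~\cite{OSS}. A lower bound on the delay does not by itself give
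a matching bound on transmissions, since few vertices may be active for most of
the time. Lower bounds on transmissions, for broad classes of synchronous
algorithms, are known on complete graphs~\cite{Karp} and random regular
graphs~\cite{BEF}.

For several rumors, Deb, M\'edard and Choute~\cite{Deb} identify the coupon
collector effect in random message selection on the complete graph, and propose
coding as a remedy. Sanghavi, Hajek and Massouli\'e~\cite[Theorem~4 and
Lemma~6]{SHM} show, again on the complete graph and for $m$ polynomial in $n$,
that each rumor must be pushed at least $(1-o(1))n\ln n$ times if senders do not
know the state of their targets. Haeupler~\cite{H1,H2} bounds the delay of
network coding on general graphs, and that of a round-robin scheme without
repetitions. The latter is related to the quasirandom protocol of~\cite{DFS}.

For one rumor and bounded degrees, the order $n\ln n$ can be obtained by a
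routine argument, with a constant depending on the degrees. We are not aware of
an earlier bound on transmissions with the sharp constant on arbitrary
digraphs, even for one rumor. We prove the following results, all for strongly
connected digraphs in the asynchronous setting.
\begin{itemize}
\item First, for every digraph, every $m$ and every placement of the rumors,
\afor{} uses at least $(1-o(1))M\ln M$ transmissions with high probability,
where $M=m(n-1)$ (Theorem~\ref{thm:for}).

\item Next, we allow coded packets, provided that active vertices keep
transmitting to random successors. On every digraph, the number of
transmissions is asymptotically at least the number of draws needed to collect
$m$ copies of each of $n$ coupons (Theorem~\ref{thm:dixie}). In particular, for
one rumor the complete graph is optimal in distribution, up to $o(n)$
transmissions.

\item Finally, expanders show that the leading constants cannot be improved,
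even among bounded-degree families: for \afor{} with any $m$ and random
sources, and for \anca{} with bounded $m$ over a large field
(Theorem~\ref{thm:upper}). The separation between \afwr{} and \afor{} extends
to average out-degree $o(\ln(mn))$ (Corollary~\ref{cor:sep}). For one rumor it
can fail at degree $\Theta(\ln n)$ (Theorem~\ref{thm:threshold}).
\end{itemize}
The main difficulty is that \afor{} is not monotone when $m>1$. A vertex that
learns one rumor forwards the others more slowly, so a delay in one place can
speed up the process elsewhere. We handle this by a switching argument that
postpones one delivery while keeping the histories of all other rumors fixed.
For coded packets, we combine Sellke's construction of an
epidemic~\cite{Sellke} with a sprinkling argument. The lower bounds use no
expansion, regularity or symmetry.

\section{Notation, Assumptions, and Problem Formulation}

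We use the asynchronous model of~\cite{GSR}. Let $\cG=(\cV,\cE)$ be a strongly
connected digraph without loops, with $n\ge2$ vertices. Put
$p(u,v)=1/d^{out}(u)$ if $(u,v)\in\cE$, and $p(u,v)=0$ otherwise. When an
argument of $p$ is a set, we sum over its elements. Theorems~\ref{thm:for}
and~\ref{thm:dixie} use only that $p$ is an irreducible stochastic matrix with
zero diagonal, so they also cover any fixed biased choice of successors.

There are $m\ge1$ rumors. Each is initially held by one vertex, its
\emph{source}, and sources may coincide. Every vertex has an independent
rate-$1$ Poisson clock, and may send one packet to one successor at each tick.

\begin{definition}
The \emph{covering time} $T$ is the first time at which every vertex knows all
$m$ rumors. The \emph{number of transmissions} $\cN$ is the number of packets
sent during $[0,T]$.
\end{definition}

Thus an algorithm is not charged for detecting that it has finished. ``With
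high probability'' means with probability tending to $1$ as $n\to\infty$.
Unless stated otherwise, $m$ may depend on $n$ in any way.

\begin{definition}
An \emph{$\eps$-expander}, for $0<\eps<1$, is a symmetric regular digraph for
which the second largest eigenvalue of $p$ is at most $\eps$.
\end{definition}

The variational formula for this eigenvalue gives
\begin{equation}\label{eq:cut}
p(X,\cV\setminus X)\ge(1-\eps)\,|X|\,(n-|X|)/n\qquad\text{for all }X\subseteq\cV .
\end{equation}
Complete graphs are $\eps$-expanders for every $\eps$. For each fixed $\eps$,
there are infinite families of $\eps$-expanders of constant degree~\cite{LPS},
and of degree $\Theta(\ln n)$~\cite{AR}.

We use two standard facts. First, a counting process with unit jumps and
intensity $\lambda(t)$ can be written as $\Pi(\int_0^t\lambda)$, where $\Pi$ is
a rate-$1$ Poisson process. In particular, if its first jump occurs almost
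surely, the integrated intensity at that jump is exponential with mean $1$. If
$\int_0^\infty\lambda\le a$ always holds, the total count is stochastically
dominated by a Poisson variable of mean $a$. Second, we use Chernoff's bounds:
for $0<\delta\le1$,
\begin{equation}\label{eq:chernoff}
P\big(\Pi(a)\ge(1+\delta)a\big)\le e^{-\delta^2a/3},\qquad
P\big(\Pi(a)\le(1-\delta)a\big)\le e^{-\delta^2a/3}.
\end{equation}

\section{Algorithms}

Call a vertex \emph{active} if it is a source or has received a packet.
Inactive vertices are silent.

\subsection{Classical forwarding (\afor)}

Let $\cC_u(t)$ be the set of rumors known to $u$ at time $t$. At each tick, an
active vertex $u$ sends a uniformly random element of $\cC_u(t)$ to an
independent successor drawn from $p(u,\cdot)$.

\subsection{The network coding approach (\anca)}

The rumors are vectors over a field with $q$ elements. At each tick, an active
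vertex $u$ forms a uniformly random linear combination of its initial rumors
and received packets. It sends this combination, with its coefficient vector,
to a successor drawn from $p(u,\cdot)$. A vertex decodes when its coefficient
vectors have rank $m$. Our lower bound for \anca{} uses only the following two
properties, which \afor{} also has.

\begin{definition}
An algorithm is \emph{persistent} if (i) every active vertex $u$ transmits at
each of its ticks, to a successor drawn from $p(u,\cdot)$ independently of the
past, and (ii) a vertex that starts with $j$ rumors cannot know all rumors
before it has received $m-j$ packets.
\end{definition}

\subsection{Forwarding without repeating (\afwr)}

At each tick, a vertex chooses uniformly among the combinations of a known
rumor and a successor that it has not yet used. It makes that transmission, or
stays silent if there is none. This is the version analyzed in~\cite{GSR}. Each
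rumor crosses each edge at most once, which gives~\cite[Theorem~4]{GSR}
\begin{equation}\label{eq:fwr}
\cN_{\afwr}\le m|\cE| .
\end{equation}

\section{Asynchronous time setting: lower bounds}

Our main result is the following.

\begin{theorem}\label{thm:for}
There are absolute constants $C_0$ and $M_0$ such that, whenever
$M=m(n-1)\ge M_0$, for every strongly connected digraph on $n$ vertices and
every choice of the $m$ sources,
\[
P\Big(\cN_{\afor}< M\ln M-C_0M(\ln M)^{6/7}\Big)\le\exp\big(-(\ln M)^{6/7}\big).
\]
\end{theorem}

For the proof, we rescale time so that \emph{all clocks have rate $m$}. This
does not change $\cN$.

A \emph{pair} $z=(v,i)$ consists of a vertex and a rumor. It is
\emph{acquired} at the time $\tau_z$ at which $v$ learns $i$. There are $m$
initial pairs, with $\tau_z=0$, and $M$ others. If $v$ learns $i$ from $u$, then
$(u,i)$ is the \emph{parent} of $(v,i)$. Let $D(z)$ be the set of descendants
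of $z$, including $z$ itself. The rate at which $i$ is sent to $v$, and its
integral, are
\[
\lambda_z(t)=\sum_{u\,:\,i\in\cC_u(t)}\frac{m\,p(u,v)}{|\cC_u(t)|},
\qquad \Lambda_z(t)=\int_0^t\lambda_z(s)\,ds .
\]
Once it is acquired, a pair $y=(u,i)$ produces children at rate
\[
r_y(t)=\frac{m\,p\big(u,\{w: i\notin\cC_w(t)\}\big)}{|\cC_u(t)|}.
\]
Put $r_y(t)=0$ for $t<\tau_y$, and $r(t)=\sum_y r_y(t)$. To measure how much
$y=(u,i)$ slows down the other rumors at $u$, define
\[
b_y(t)=\frac1{|\cC_u(t)|-1}\sum_{j\ne i}r_{(u,j)}(t)
\qquad\text{if } t\ge\tau_y\text{ and }|\cC_u(t)|\ge2,
\]
and $b_y(t)=0$ otherwise. Summing first over the rumors at each vertex gives
\begin{equation}\label{eq:bsum}
\sum_y b_y(t)\le r(t).
\end{equation}
Finally, let $B_z=\sum_{y\in D(z)}\int_0^\infty b_y(t)\,dt$.

The next lemma is the switching step. We can postpone $z$ past the covering
time at a cost of a factor $e^{-\Lambda_z(T)-B_z}$ in probability, and only $K$
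pairs can be among the last $K$.

\begin{lemma}\label{lem:switch}
For every integer $1\le K\le M$,
\[
\Ex\Big[\sum_{z\,:\,|D(z)|\le K}e^{-\Lambda_z(T)-B_z}\Big]\le K,
\]
where the sum is over non-initial pairs.
\end{lemma}

\begin{proof}
The \emph{record} of a rumor lists the acquisition times and the parents of its
non-initial pairs. It is admissible if every pair comes later than its parent.
This is a separate condition for each rumor. Write $u_y$ for the vertex of the
parent of $y$. By the likelihood formula for a Markov jump process, the joint
density of the $m$ records, on admissible records, is
\begin{equation}\label{eq:density}
\prod_{y=(w,j)\text{ non-initial}}\frac{m\,p(u_y,w)}{|\cC_{u_y}(\tau_y)|}
\cdot\prod_{y}\exp\Big(-\int_0^\infty r_y(t)\,dt\Big).
\end{equation}

Fix a non-initial pair $z=(v,i)$. Let $h$ be the record of rumor $i$, and let
$\bar h$ be the collection of the other records. The functions
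\[
c_u(t)=|\cC_u(t)\setminus\{i\}|,\qquad
g_u(t)=m\sum_{j\in\cC_u(t)\setminus\{i\}}p\big(u,\{w:j\notin\cC_w(t)\}\big)
\]
depend only on $\bar h$. Write~\eqref{eq:density} as
$f(h\mid\bar h)\,W(h,\bar h)$, where $f$ collects the factors indexed by pairs
with rumor $i$. With the convention $0/0=0$,
\[
W(h,\bar h)=\prod_{\substack{y=(w,j)\text{ non-initial}\\ j\ne i}}
\frac{m\,p(u_y,w)}{c_{u_y}(\tau_y)+\one\{\tau_{(u_y,i)}\le\tau_y\}}
\cdot\exp\Big(-\sum_u\int_0^\infty
\frac{g_u(t)\,dt}{c_u(t)+\one\{\tau_{(u,i)}\le t\}}\Big).
\]
For fixed $\bar h$, the function $f(\cdot\mid\bar h)$ is the probability density
of the record of the following auxiliary process. Each edge $(u,w)$ carries an
independent Poisson process of \emph{arrows}, with intensity
$m\,p(u,w)/(c_u(t)+1)$. Rumor $i$ crosses every arrow whose tail already knows
it.

Run two copies of this auxiliary process. They share all arrows that do not
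enter $v$, and use independent arrows into $v$. Let $h$ and $h'$ be their
records. Unprimed quantities refer to $(h,\bar h)$, and primed ones to
$(h',\bar h)$.

Let $\sigma_u\in[0,\infty]$ be the time at which $u$ would learn $i$ if all
arrows into $v$ were deleted. Then $\sigma_u\ge\tau_{(u,i)}$. In the second
copy, $v$ learns $i$ at the first arrow $(u,v)$ that comes after the
corresponding $\sigma_u$. Hence, conditionally on all arrows of the first copy,
the event $\{\tau'_z>T\}$ has probability
\begin{equation}\label{eq:postpone}
\exp\Big(-\sum_u\int_{\min(\sigma_u,T)}^T\frac{m\,p(u,v)}{c_u(t)+1}\,dt\Big)
\ge e^{-\Lambda_z(T)}.
\end{equation}

Suppose that this event occurs. Then $v$ learns $i$ later in the second copy,
and the arrows not entering $v$ are the same. So $\tau'_y\ge\tau_y$ for all $y$.
Equality holds for $y\notin D(z)$: such a pair either belongs to another rumor,
or is reached in the first copy by a path of arrows that avoids $v$. This has
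two consequences.

First, if $|D(z)|\le K$, then $z$ is among the last $K$ pairs acquired in
$(h',\bar h)$. Second, passing from $h$ to $h'$ does not decrease the product
in $W$. The integrand for $u$ in the exponent changes only if $y=(u,i)\in D(z)$
and $\tau_y\le t<\tau'_y$. In that case it increases by
$g_u(t)/\big(c_u(t)(c_u(t)+1)\big)=b_y(t)$. Therefore
\[
W(h',\bar h)\ge e^{-B_z}\,W(h,\bar h).
\]

Write $\Ex_{\bar h}$ for expectation over the two copies. Each of $h$ and $h'$
has density $f(\cdot\mid\bar h)$, so
\begin{align*}
P(z\text{ is among the last }K)
&=\int \Ex_{\bar h}\big[W(h',\bar h)\,
   \one\{z\text{ is among the last $K$ in }(h',\bar h)\}\big]\,d\bar h\\
&\ge\int \Ex_{\bar h}\big[W(h,\bar h)\,e^{-B_z}\,
   \one\{|D(z)|\le K\}\,\one\{\tau'_z>T\}\big]\,d\bar h\\
&\ge\Ex\big[e^{-\Lambda_z(T)-B_z}\,\one\{|D(z)|\le K\}\big],
\end{align*}
where the last step uses~\eqref{eq:postpone}. The left-hand sides sum to $K$
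over $z$.
\end{proof}

It remains to show that a run that finishes too cheaply makes the sum in
Lemma~\ref{lem:switch} large.

\begin{proof}[Proof of Theorem~\ref{thm:for}]
Throughout, $M$ is sufficiently large. Put
\[
L=\ln M,\qquad \theta=L^{-1/7},\qquad A=\lceil\theta^{-3}\rceil,\qquad
S=2A/\theta,\qquad H=(1-C\theta)\,L\,\frac{M}{mn},
\]
where $C>0$ is an absolute constant to be chosen. Constants in $O(\cdot)$ are
absolute and do not depend on $C$. Note that $1\le mn/M\le2$ and
$S/\theta^2=O(\theta^{-6})=O(\theta L)$.

Let $t_k$ be the first time at which exactly $k$ pairs are missing, so that
$t_M=0$ and $t_0=T$. Let $Z_k$ be the set of these $k$ pairs. \emph{Step $k$} is
the interval $[t_k,t_{k-1})$. On it, $r(t)$ has a constant value $r_k>0$. The
variables $E_k=r_k(t_{k-1}-t_k)$ are independent exponentials of mean $1$.

\step{Three typical events.}
Call a pair \emph{hasty} if it has a child within time $\theta^2$ of its own
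acquisition, and \emph{patient} otherwise. For non-initial $z$, put
$\xi_z=\Lambda_z(\tau_z)$. With probability at least $1-3e^{-2\theta L}$, all of
the following hold:
\begin{itemize}
\item[(a)] $E_1+\dots+E_k\le2k$ for all $\sqrt M\le k\le M$;
\item[(b)] $Z_k$ contains at most $3\theta k$ hasty pairs, for all
$\sqrt M\le k\le M$;
\item[(c)] $\sum_z e^{\xi_z/2}\le Me^{2\theta L}$.
\end{itemize}
Indeed, (a) fails with probability at most $Me^{-\sqrt M/6}$
by~\eqref{eq:chernoff}. Each $\xi_z$ is exponential with mean $1$, so (c) fails
with probability at most $2e^{-2\theta L}$ by Markov's inequality.

For (b), define the rank of $z=(v,i)$ to be $|\cC_v(\tau_z)|$. At each vertex,
the ranks of the pairs in $Z_k$ form a final segment of $\{1,\dots,m\}$. Hence at
most $\theta k$ pairs of $Z_k$ have rank at most $\theta m$. A pair of larger
rank is transmitted by its vertex at rate at most $1/\theta$. Count the
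transmissions of such pairs of $Z_k$ within time $\theta^2$ of their
acquisition. Rank and membership in $Z_k$ are known at acquisition, so this is a
counting process whose integrated intensity is at most $\theta k$. It exceeds
$2\theta k$ with probability at most $e^{-\theta k/3}$. Thus (b) fails with
probability at most $Me^{-\theta\sqrt M/3}$.

Put $k_j=\lceil M/A^j\rceil$ for $j\ge0$. Let $\mathcal F$ be the event that
(a)--(c) hold and
\[
T-t_{k_1}\le H .
\]
We now fix an outcome in $\mathcal F$ and argue deterministically.

\step{Choice of a set of pairs.}
For $j\ge1$, \emph{phase $j$} consists of the steps $\ell$ with
$k_j<\ell\le k_{j-1}$. Let $J$ be the first phase of duration at most $S$. It
exists, since the phases are eventually empty. Phases $2,\dots,J-1$ come after
$t_{k_1}$, so $J\le2+L/S$. Hence $J\ln A\le\theta L$, and
$k_J\ge M/A^J\ge Me^{-\theta L}\ge\sqrt M$.

If $J=1$, put $k=M$. Suppose that $J\ge2$. By (a), the steps $\ell$ of phase
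$J-1$ with $r_\ell>\theta\ell$ have total duration at most
$2k_{J-2}/(\theta k_{J-1})\le S$. That phase lasts longer than $S$, so it
contains a step with $r_\ell\le\theta\ell$. Let $k$ be the smallest such $\ell$
in the phase. Then $t_{k_{J-1}}-t_{k-1}\le S$.

In both cases put $Z=Z_k$ and $t^*=t_{k-1}=\min_{z\in Z}\tau_z$. Our choices give
\begin{equation}\label{eq:window}
k\ge Me^{-\theta L},\qquad k_J\le 2k/A,\qquad t_{k_J}\le t^*+2S,\qquad
T-t^*\le H+S .
\end{equation}
The last inequality holds because $t_{k_1}\le t^*+S$. We also claim that
\begin{equation}\label{eq:load}
\sum_{z\in Z}\lambda_z(t)\le(1+\theta)\,k\,\frac{mn}{M}
\qquad\text{for all }t\ge t^* .
\end{equation}
If $J=1$, this holds because the total transmission rate is at most $mn$.

If $J\ge2$, consider the transmissions of a rumor $i$ from $u$ to $v$ with
$(v,i)\in Z$. Those with $(u,i)\notin Z$ had total rate $r_k\le\theta k$ at time
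$t_k$. Their rates can only decrease, as the sets $\cC_u$ grow. For the others,
let $a_u=|\cC_u(t_k)|$. An active vertex $u$ sends rumors $i$ with $(u,i)\in Z$
at total rate $m(1-a_u/|\cC_u(t)|)\le m-a_u$. Since $\sum_u(m-a_u)=k$, this
proves~\eqref{eq:load}.

\step{The average cost of postponing a pair.}
By (c) and Jensen's inequality,
$\sum_{z\in Z}\xi_z\le2k\ln(Me^{2\theta L}/k)\le6\theta Lk$. For $z\in Z$ we have
$\Lambda_z(t^*)\le\xi_z$. So~\eqref{eq:window} and~\eqref{eq:load} give
\begin{equation}\label{eq:Lsum}
\sum_{z\in Z}\Lambda_z(T)\le6\theta Lk+(1+\theta)k\frac{mn}{M}(H+S)
\le\big(1-C\theta+O(\theta)\big)Lk .
\end{equation}

Let $Z^\circ$ be the set of patient pairs in $Z$. All their descendants lie in
$Z$. Along a line of descent, a patient pair is followed by a time gap of at
least $\theta^2$. Hence a pair $y\in Z$ belongs to $D(z)$ for at most
$1+(\tau_y-t^*)/\theta^2$ pairs $z\in Z^\circ$. It follows that
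\begin{equation}\label{eq:Dsum}
\sum_{z\in Z^\circ}|D(z)|\le k\Big(1+\frac{H+S}{\theta^2}\Big)\le\theta kL^2 .
\end{equation}
Since $b_y$ vanishes before $\tau_y$, the same count and~\eqref{eq:bsum} give
\begin{equation}\label{eq:Bsum}
\sum_{z\in Z^\circ}B_z
\le\int_{t^*}^T\Big(1+\frac{t-t^*}{\theta^2}\Big)r(t)\,dt
\le2k\Big(1+\frac{2S}{\theta^2}\Big)+2k_J\frac{H+S}{\theta^2}
=O(\theta Lk).
\end{equation}
Here we split the integral at $t_{k_J}$, and used (a), \eqref{eq:window} and the
identity $\int_{t_\ell}^Tr(t)\,dt=E_1+\dots+E_\ell$.

Let $K=\lfloor L^2\rfloor$ and $Y=\{z\in Z^\circ:|D(z)|\le K\}$. By (b)
and~\eqref{eq:Dsum}, $|Y|\ge(1-4\theta)k$. By~\eqref{eq:Lsum}
and~\eqref{eq:Bsum}, the mean of $\Lambda_z(T)+B_z$ over $Y$ is at most
$(1-C\theta+C_1\theta)L$, for an absolute constant $C_1>0$. Choose $C=C_1+4$.
Jensen's inequality gives
\[
\sum_{z\in Y}e^{-\Lambda_z(T)-B_z}
\ge\tfrac12Me^{-\theta L}\,e^{-(1-4\theta)L}\ge e^{2\theta L}.
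\]
This holds on all of $\mathcal F$, so Lemma~\ref{lem:switch} yields
$P(\mathcal F)\le L^2e^{-2\theta L}$.

\step{Counting transmissions.}
We have shown that $T>t_{k_1}+H$ with probability at least
$1-(L^2+3)e^{-2\theta L}$. At the stopping time $t_{k_1}$, at most
$k_1/m\le2n/A\le\theta n$ vertices are inactive. Given the past, the number of
packets sent by the other vertices in the next $H$ time units is Poisson, with
mean at least $(1-\theta)mnH=(1-\theta)(1-C\theta)ML$. By~\eqref{eq:chernoff},
it is at least $(1-(C+2)\theta)ML$, except with probability at most
$e^{-2\theta L}$. The total failure probability is at most $e^{-\theta L}$, and
the theorem follows with $C_0=C+2$.
\end{proof}

From now on, clocks have rate $1$ again. We turn to algorithms that may use
coding. Let
\[
F_m(x)=e^{-x}\sum_{j=0}^{m-1}\frac{x^j}{j!}
\]
be the probability that a Poisson variable of mean $x$ is less than $m$. The
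following theorem is proved in Appendix~\ref{app:dixie}.

\begin{theorem}\label{thm:dixie}
There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$
and $\eps=n^{-1/20}$. For every strongly connected digraph on $n$ vertices,
every $m$, every choice of sources, every persistent algorithm and every
$s\ge0$,
\[
P(\cN\le s)\le\exp\Big(-nF_m\big((1+6\eps)s/n\big)\Big)+8\eps .
\]
\end{theorem}

\begin{corollary}\label{cor:gumbel}
Fix $m\ge1$ and $y\in\mathbb R$. For any sequence of strongly connected digraphs
and any persistent algorithm, in particular for \anca{} over any finite field,
\[
\limsup_{n\to\infty}P\big(\cN\le n\ln n+(m-1)n\ln\ln n+yn\big)
\le\exp\Big(-\frac{e^{-y}}{(m-1)!}\Big).
\]
\end{corollary}

\begin{proof}
If $x=\ln n+(m-1)\ln\ln n+y+o(1)$, then $nF_m(x)\to e^{-y}/(m-1)!$.
\end{proof}

The right-hand side is the limit law of Erd\H{o}s and R\'enyi~\cite{ER} for the
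double Dixie cup problem of Newman and Shepp~\cite{NS}. For $m=1$, it is
attained by \afor{} on the complete graph, where $\cN$ is exactly the coupon
collector's time for $n-1$ coupons. For $m\ge2$, we do not claim that \anca{}
attains the lower-order terms.

\section{Asynchronous time setting: sharpness and comparison}

The next theorem, proved in Appendix~\ref{app:upper}, gives upper bounds with
the same leading terms.

\begin{theorem}\label{thm:upper}
Fix $0<\eps\le1/10$. On any sequence of $\eps$-expanders, the following hold
with high probability.
\begin{enumerate}
\item For any $m=m(n)$, if the sources are independent and uniform, then
$\cN_{\afor}\le(1+16\eps)\,mn\ln(mn)$. For $m=1$ the source may be arbitrary.
\item If $q\ge1/\eps$ and $q^m\le n^{\eps}$, then
$\cN_{\anca}\le(1+16\eps)\,n\ln n$ for any sources.
\end{enumerate}
\end{theorem}

On complete graphs with random sources, we thus have
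$\cN_{\afor}=(1+o(1))\,mn\ln(mn)$ with high probability, for every $m$. No
constant larger than $1$ can hold in Theorem~\ref{thm:for} for all
bounded-degree families either.

We can now extend the separation of~\cite{GSR}.

\begin{corollary}\label{cor:sep}
Consider any sequence of strongly connected digraphs, with average out-degree
$\bar d=|\cE|/n$, and any $m=m(n)$. With high probability,
\[
\frac{\cN_{\afor}}{\cN_{\afwr}}\ge(1-o(1))\frac{\ln(mn)}{\bar d},\qquad
\frac{\cN_{\anca}}{\cN_{\afwr}}\ge(1-o(1))\frac{\ln n}{m\bar d}.
\]
In particular, the first ratio tends to infinity if $\bar d=o(\ln(mn))$, and
the second does if $m\bar d=o(\ln n)$.
\end{corollary}

\begin{proof}
Combine~\eqref{eq:fwr} with Theorem~\ref{thm:for} for the first ratio. For the
second, use Theorem~\ref{thm:dixie} and $F_m(x)\ge e^{-x}$.
\end{proof}

For one rumor, $o(\ln n)$ cannot be replaced here by $O(\ln n)$. This is shown
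by the following theorem, proved in Appendix~\ref{app:threshold}.

\begin{theorem}\label{thm:threshold}
Let $m=1$ and fix $c>0$. On any sequence of $\frac1{10}$-expanders of degree $d$
with $c\ln n\le d\le\ln^2n$, both $\cN_{\afwr}$ and $\cN_{\afor}$ are
$\Theta(n\ln n)$ with high probability.
\end{theorem}

Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
 & \afor & \anca{} (fixed $m$) & \afwr\\
\hline
Bounded degrees and $m$~\cite{GSR} & $\omega(n)$ & $\omega(n)$ & $\Theta(n)$\\
\hline
Every digraph & $\ge(1-o(1))mn\ln(mn)$ & $\ge n\ln n+(m-1-o(1))n\ln\ln n$
 & $\le m|\cE|$\\
\hline
$\eps$-expanders & $\le(1+16\eps)mn\ln(mn)$ & $\le(1+16\eps)n\ln n$
 & $\le m|\cE|$\\
\hline
\end{tabular}
\caption{Number of transmissions on strongly connected digraphs in the
asynchronous setting. The new bounds hold with high probability. The last row
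assumes the hypotheses of Theorem~\ref{thm:upper}, and the last column is
from~\cite{GSR}.}
\label{tab}
\end{table}

\appendix

\section{Proof of Theorem~\ref{thm:dixie}}\label{app:dixie}

The notation introduced in each appendix is independent of that in the proof of
Theorem~\ref{thm:for}. Let $n$ be large, and put $x=(1+6\eps)s/n$.

\step{Reductions.}
Since $\cN\ge m(n-1)$, we may assume that $s\ge m(n-1)$. Then $x\ge(1+\eps)m$,
and~\eqref{eq:chernoff} gives $F_m(x)\le e^{-\eps^2x/12}$. If $x\ge\eps^{-3}$,
then $nF_m(x)\le\eps$ and the claimed bound exceeds $1$. We may therefore assume
\[
m\le\eps^{-3},\qquad n-1\le s\le n\eps^{-3}.
\]
There are at most $m\le\eps n$ sources. Run the algorithm until exactly
$\lceil\eps n\rceil$ vertices are active, condition on the past, and call this
time $0$. Let $U$ be the set of inactive vertices. Each of them must still
receive $m$ packets. Let $T_U$ be the first time at which they all have. It
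suffices to consider the packets sent during $(0,T_U]$.

We use Sellke's threshold construction~\cite{Sellke}, in the form of the random
time change representation~\cite[Chapter~6]{EK}. Let $\tau_u$ be the activation
time of $u$, with $\tau_u=0$ for $u\notin U$. Put
\[
\Lambda_v(t)=\sum_up(u,v)(t-\tau_u)_+,\qquad
A(t)=\sum_v\Lambda_v(t)=\sum_u(t-\tau_u)_+ .
\]
The number of packets received by $v$ during $(0,t]$ is $\Pi_v(\Lambda_v(t))$,
where the $\Pi_v$ are independent rate-$1$ Poisson processes. For $v\in U$, let
$\xi_v$ and $\zeta_v$ be the first and the $m$th points of $\Pi_v$. The
activation times are determined by the equations $\Lambda_v(\tau_v)=\xi_v$, and
$\Lambda_v(T_U)\ge\zeta_v$ for all $v\in U$.

The total number of packets has integrated intensity $A(t)$.
By~\eqref{eq:chernoff},
\begin{equation}\label{eq:NA}
P(\cN\le s)\le P\big(A(T_U)\le(1+\eps)s\big)+\eps .
\end{equation}

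\step{Resampling the largest thresholds.}
Put $\rho=\eps^{-2}/n$, and define $K$ by $F_m(K)=\rho$. A Poisson variable with
integer mean has that mean as a median. So $F_m(m-1)\ge1/2$ and $K\ge m-1$. In
particular, $F_m$ is convex on $[K,\infty)$.

Let $R=\{v\in U:\zeta_v>K\}$. For $v\in U\setminus R$ put $\zeta'_v=\zeta_v$.
For $v\in R$, draw $\zeta'_v$ afresh from the law of $\zeta_v$ conditioned to be
at most $K$. Put $\xi'_v=(\xi_v/\zeta_v)\zeta'_v\le\xi_v$. The ratio
$\xi_v/\zeta_v$ is independent of $\zeta_v$. It follows that
\begin{equation}\label{eq:indep}
(\xi'_v)_{v\in U}\ \text{ is independent of }\ \big(R,(\zeta_v)_{v\in R}\big).
\end{equation}
Moreover, $\xi'_v$ has the law of $\xi_v$ given $\zeta_v\le K$, so
$P(\xi'_v<y)\le2y$ for all $y>0$.

Define $\tau',\Lambda',A'$ from the thresholds $\xi'$. Induction in increasing
order of $\tau_v$ shows that $\tau'_v\le\tau_v$ for all $v$. Hence
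$\Lambda'_v\ge\Lambda_v$. Define $H$ by $A'(H)=(1+2\eps)s$. It is a function of
$\xi'$, and $H\le2\eps^{-4}$ because $A'(t)\ge\eps nt$.

\step{The resampling has little effect.}
We claim that
\begin{equation}\label{eq:stable}
P\big(A(H)\le(1+\eps)s\big)\le4\eps .
\end{equation}
Put $\Delta_v=\min(\tau_v,H)-\min(\tau'_v,H)\in[0,H]$, so that
$A'(H)-A(H)=\sum_v\Delta_v$. Only the vertices of
$U'=\{v\in U:\tau'_v\le H\}$ contribute to this sum. For $v\in U'$, let
\[
w_v=\sum_{u:\tau'_u<\tau'_v}p(u,v),\qquad
Q(v,u)=\frac{p(u,v)}{w_v}\,\one\{\tau'_u<\tau'_v\}.
\]
The equation $\Lambda'_v(\tau'_v)=\xi'_v$ becomes
\begin{equation}\label{eq:back}
\tau'_v=\frac{\xi'_v}{w_v}+\sum_uQ(v,u)\,\tau'_u .
\end{equation}

For $v\in U'\setminus R$ we have $\Delta_v\le\sum_uQ(v,u)\Delta_u$. To see this,
put
\[
t=\tau'_v+\sum_uQ(v,u)\Delta_u=\frac{\xi_v}{w_v}+\sum_uQ(v,u)\min(\tau_u,H).
\]
We need $\min(\tau_v,H)\le t$, which is clear if $t\ge H$. If $t<H$, then
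$(t-\tau_u)_+\ge t-\min(\tau_u,H)$ for every $u$. So $\Lambda_v(t)\ge\xi_v$, and
$\tau_v\le t$.

Consider the random walk with transition matrix $Q$, started at $v\in U'$ and
stopped when it leaves $U$. Along it, $\tau'$ strictly decreases. By the
inequality just proved, $\Delta_v$ is at most $H$ times the probability that the
walk visits $R$. For $u\in U'$, let $g(u)$ be the sum, over all starting points
$v\in U'$, of the probability of visiting $u$. Then
\begin{equation}\label{eq:green}
\sum_v\Delta_v\le H\sum_{u\in R\cap U'}g(u),\qquad
\sum_{u\in U'}g(u)\frac{\xi'_u}{w_u}=\sum_{v\in U'}\tau'_v\le nH .
\end{equation}
The equality follows by iterating~\eqref{eq:back}. Both $U'$ and $g$ are
functions of $\xi'$.

Call $u\in U$ \emph{exceptional} if $\xi'_u<\eps^3$ or $p(\cV,u)>\eps^{-3}$.
Since $\sum_up(\cV,u)=n$, the expected number of exceptional vertices is at most
$3\eps^3n$. By~\eqref{eq:indep}, $R$ contains one with probability at most
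$3\eps^3n\rho=3\eps$.

By~\eqref{eq:green}, the sum of $g$ over the other vertices of $U'$ is at most
$nH\eps^{-6}$. Their contribution to $H\sum_{u\in R\cap U'}g(u)$ therefore has
expectation at most
\[
\rho\,n\,\eps^{-6}(2\eps^{-4})^2=4\eps^{-16}=4\eps^4n .
\]
By Markov's inequality, it reaches $\eps s$ with probability at most $\eps$.
This proves~\eqref{eq:stable}.

\step{Conclusion.}
If $A(T_U)\le(1+\eps)s<A(H)$, then $T_U<H$. In that case
$\zeta_v\le\Lambda'_v(H)$ for every $v\in R$. By~\eqref{eq:indep}, the
conditional probability of the latter event given $\xi'$ is
\[
\prod_{v\in U}\Big(1-F_m\big(\max(K,\Lambda'_v(H))\big)\Big).
\]
If at least $\eps n$ vertices of $U$ have $\Lambda'_v(H)<K$, the product is at
most $e^{-\eps n\rho}=e^{-1/\eps}\le\eps$. Otherwise, at least $(1-3\eps)n$
vertices of $U$ have $\Lambda'_v(H)\ge K$. The mean of $\Lambda'_v(H)$ over
these vertices is at most $(1+2\eps)s/((1-3\eps)n)\le x$. Since $F_m$ is
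decreasing, and convex on $[K,\infty)$, the product is then at most
\[
\exp\big(-(1-3\eps)nF_m(x)\big)\le\exp\big(-nF_m(x)\big)+3\eps .
\]
Adding the errors in~\eqref{eq:NA} and~\eqref{eq:stable} completes the proof.
\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Constants may now depend on $\eps$, and $n$ is large. Put
$\psi(k)=((n-k)/k)^{1-\eps}$. Note that $\psi(k)\ge1/n$ for $1\le k<n$. We begin
with a supermartingale estimate of a familiar kind;
compare~\cite[Lemma~4]{SHM}.

\begin{lemma}\label{lem:growth}
Let $X(t)$ be an adapted nonempty subset of an $\eps$-expander that grows by one
vertex at a time. Let $\sigma$ be a stopping time and $a(t)\ge0$ a deterministic
function. Suppose that for $s\le t<\sigma$, the set grows at rate at least
$a(t)\,p(X(t),\cV\setminus X(t))$. Then, for $t\ge s$,
\[
\Ex\big[\psi(|X(t)|);\,\sigma>t\big]
\le O(1)\exp\Big(-(1-2\eps)\int_s^ta\Big)\,\Ex\big[\psi(|X(s)|);\,\sigma>s\big].
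\]
\end{lemma}

\begin{proof}
Let $\gamma_j=(1-\eps)\big(\frac1j+\frac1{n-j}\big)$ for $1\le j<n$. Then
$\gamma_j\le1-\eps/2$ and $\sum_j\gamma_j^2=O(1)$. Put $\varphi(n)=0$ and
$\varphi(k)=\prod_{j=k}^{n-1}(1-\gamma_j)^{-1}$ for $k<n$. Taking logarithms
shows that $\varphi(k)=\Theta(n^{1-\eps}\psi(k))$, uniformly in $k$. Also,
$\varphi(k+1)-\varphi(k)\le-\gamma_k\varphi(k)$. By~\eqref{eq:cut}, the drift of
$\varphi(|X(t)|)$ before $\sigma$ is at most
$-(1-\eps)^2a(t)\varphi(|X(t)|)$. Hence
$\one\{\sigma>t\}\,\varphi(|X(t)|)\exp\big((1-2\eps)\int_s^ta\big)$ is a
supermartingale.
\end{proof}

Put $\mu=\min(m,n)$ and $t_1=\lfloor\ln(n/\mu)\rfloor$. The number of active
vertices is dominated by a rate-$1$ Yule process started from $\mu$
individuals. So the expected number of transmissions by time $t_1$ is at most
$\mu e^{t_1}\le n$. With high probability this number is $o(n\ln n)$, for both
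algorithms.

\step{Classical forwarding up to time $t_1$.}
At every tick of every vertex, active or not, draw an arrow to a random
successor. Packets follow these arrows. Let $\Gamma_x(t)$ be the set of vertices
reachable from $x$ by a time-increasing path of arrows in $[0,t]$. Let
$\mathcal H$ be the event that
\begin{itemize}
\item no time-increasing path in $[0,t_1]$ has more than $10\ln n$ arrows, and
\item for every vertex $w$ and integer $0\le s\le t_1$, at most $3e^s\ln n$
vertices $x$ have $w\in\Gamma_x(s)$.
\end{itemize}
The expected number of paths with $\ell$ arrows is $nt_1^\ell/\ell!$. Arrows
enter each vertex at rate $1$. By time reversal, the number of vertices in the
second condition is therefore dominated by a geometric variable of mean $e^s$.
Union bounds give $P(\mathcal H)\to1$.

Fix a rumor, with source $x$, and let $X(t)$ be the set of vertices that know
it. We claim that
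\begin{equation}\label{eq:early}
\Ex\big[\psi(|X(t_1)|);\,\mathcal H\big]\le n^{2\eps}\mu .
\end{equation}
If $t_1=0$, then $\mu>n/e$ and this is clear. Otherwise $m=\mu$. Condition on
$x$ and on arrows satisfying $\mathcal H$. For an integer $s\le t_1$ and
$u\in\Gamma_x(s)$, fix a path from $x$ to $u$ in $[0,s]$. If no other rumor can
reach a vertex of this path by time $s$, then $u\in X(s)$. The other sources are
uniform, so the probability that $u\notin X(s)$ is at most
\[
m(10\ln n+1)\,\frac{3e^s\ln n}{n}=O(\ln^2n)\,e^{s-t_1}.
\]
By Markov's inequality, $|X(s)|<|\Gamma_x(s)|/2$ also has probability
$O(\ln^2n)\,e^{s-t_1}$.

Let $s^*$ be the last integer in $[0,t_1]$ with
$|X(s^*)|\ge|\Gamma_x(s^*)|/2$; the integer $0$ has this property. The
conditional probability that $s^*=s$ is $O(\ln^2n)\,e^{s-t_1}$. This follows
from the bound at $s+1$ if $s<t_1$, and is trivial if $s=t_1$. On that event,
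\[
\psi(|X(t_1)|)\le\big(2n/|\Gamma_x(s)|\big)^{1-\eps}
\le2\big(1+\psi(|\Gamma_x(s)|)\big).
\]
Lemma~\ref{lem:growth} with $a=1$ gives
$\Ex[1+\psi(|\Gamma_x(s)|)]=O(n^{1+\eps}e^{-s})$ for $s\le\ln n$. Summing over
$s$ bounds the left-hand side of~\eqref{eq:early} by
$O(\ln^3n)\,n^{1+\eps}e^{-t_1}$. Since $ne^{-t_1}\le e\mu$, the claim follows.

\step{Classical forwarding after time $t_1$.}
With high probability, each vertex is the source of $O(m/n+\ln n)$ rumors. With
high probability, each vertex also receives at most
$(1+\eps)t+2\eps^{-1}\ln n$ arrows by time $t$, for all $t$ simultaneously. This
follows from the maximal inequality for the martingale
$\exp(\eps\Pi(t)-(e^\eps-1)t)$. So, for some $\kappa=O(m/n+\ln n)$, with high
probability
\[
|\cC_u(t)|\le(1+\eps)(t+\kappa)\qquad\text{for all $u$ and $t$.}
\]
Let $\sigma$ be the first time at which this fails. If $\mathcal H$ fails,
replace $\sigma$ by $\min(\sigma,t_1)$. Then $P(\sigma<\infty)\to0$, and
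Lemma~\ref{lem:growth} applies to $X$ with
$a(t)=1/\min\{m,(1+\eps)(t+\kappa)\}$.

Put $y=(1+15\eps)\ln(mn)$ and $t_2=t_1+m+my$. Splitting the integral at $t_1+m$,
\[
\int_{t_1}^{t_2}a\ge(1-\eps)\ln\Big(1+\frac m{t_1+\kappa}\Big)+y
\ge(1-\eps)\ln\mu-O(\ln\ln n)+y .
\]
We have $(1-2\eps)(1+15\eps)\ge1+10\eps$. By~\eqref{eq:early},
Lemma~\ref{lem:growth} and a union bound over the rumors,
\[
P(T>t_2,\ \sigma>t_2)
\le mn\cdot n^{2\eps}\mu^{3\eps}(\ln n)^{O(1)}(mn)^{-1-10\eps}\longrightarrow0 .
\]
The number of ticks in $[t_1,t_2]$ is Poisson with mean $mn(1+y)$. This proves
the first part. Randomness of the sources was used only to control the other
rumors, so it is not needed when $m=1$.

\step{Network coding.}
We use Haeupler's projection method~\cite{H1}. For a nonzero
$\alpha\in\mathbb F_q^m$, let $X_\alpha(t)$ be the set of vertices holding a
coefficient vector that is not orthogonal to $\alpha$. This set is nonempty at
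time $0$. A packet sent by one of its vertices is non-orthogonal to $\alpha$
with probability $1-1/q\ge1-\eps$. A vertex that lies in every $X_\alpha$ can
decode.

Put $t_2=(2+15\eps)\ln n$. Lemma~\ref{lem:growth} with $a=1-\eps$ gives
\[
P(T>t_2)\le O(1)\,q^m\,n^2\,n^{-(1-3\eps)(2+15\eps)}=O(n^{-3\eps}).
\]
The hypotheses imply $m\le\ln n$, so $t_2-t_1=(1+15\eps+o(1))\ln n$. Counting
the ticks in $[t_1,t_2]$ proves the second part. \qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

The statement about \afor{} follows from Theorems~\ref{thm:for}
and~\ref{thm:upper}. Under \afwr{} with one rumor, an informed vertex sends to
each uninformed successor at rate at least $1/d$. So Lemma~\ref{lem:growth}
applies to the informed set $X(t)$, with $a=1$ and $\eps=1/10$. It gives
$T\le3\ln n$ with high probability, and hence $\cN_{\afwr}=O(n\ln n)$.

For the lower bound, give each vertex an independent random ordering of its
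successors, and a fresh Poisson clock that starts when the vertex is informed.
Put $y=\min(c/2,1/4)\ln n\le d/2$. Let $t_0$ be the first time at which
$\lfloor n/(4d)\rfloor$ vertices are informed.

At time $t_0$, at least $n/2$ vertices are uninformed and have no informed
neighbor. Greedily choose at least $n/(2d^2)$ of them with pairwise disjoint
neighborhoods. A neighbor of a chosen vertex $v$ sends to $v$ within time $y$ of
being informed with probability at most $y/d$. So no neighbor of $v$ does so
with probability at least $(1-y/d)^d\ge e^{-2y}\ge n^{-1/2}$. Given the past at
$t_0$, these events are independent for the chosen vertices. Hence $T\ge t_0+y$
with high probability.

On the other hand, Lemma~\ref{lem:growth} applied from $t_0$ gives
$\Ex[\psi(|X(t_0+y/2)|)]=O(d\,e^{-0.4y})\to0$. So, with high probability, at
least $n/2$ vertices are informed by time $t_0+y/2$. By~\eqref{eq:chernoff} and
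Markov's inequality, with high probability all but $o(n)$ vertices have at least
$y/4$ ticks within time $y/2$ of being informed. Since $y/4\le d$, we conclude
that $\cN_{\afwr}\ge(1/2-o(1))\,ny/4=\Omega(n\ln n)$ with high probability.
\qed

\end{document}
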